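# Entanglement Area Law for Topological Image Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image classification problem defines a quantum state, the uniform superposition of the accepted images. We determine when this state obeys the Rényi area law, for every problem whose answer depends on the Betti numbers of the image and in every dimension. In two dimensions the area law always holds. In three dimensions it holds if and only if the answer depends on the Euler characteristic alone once the number of tunnels reaches some threshold $J$, and the optimal coefficient grows as $\log J$. Thus recognizing a tunnel-free figure obeys the area law, while recognizing a connected figure does not. In four or more dimensions only functions of the Euler characteristic obey it, and every other problem has either a logarithmic violation or a volume law. As an application, we show that within this class the area law guarantees an exact local deep Boltzmann machine precisely when the dimension is at least four.

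## I. Introduction

The entanglement area law is a basic test of whether a many-body state can have a local description [1]. Soon after neural networks were proposed as wave functions [2], it was proved for short-range restricted Boltzmann machines [3]. Jia, Wei, Wu, Guo and Guo [4] extended it to local quasi-product states and local deep Boltzmann machines (DBM), with one coefficient for all Rényi entropies.

The same test can be applied to a classification problem, by reading its target function as a wave function [4, 5]. Related criteria have been studied for data sets [6]. The model example of Refs. [4, 5] is topological: one accepts the images made of closed loops. However, this property can be checked vertex by vertex. It is natural to ask about the global properties of a figure, such as being connected, having no tunnel, or being a single circle. *Which of them obey the area law?* For perceptrons the corresponding question is classical. Minsky and Papert [7] showed that a topological property of planar figures has bounded order only if it is a function of the Euler characteristic.

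The closest earlier results are rank bounds for particular properties of graphs. The matrix recording whether two partitions of $n$ points join to a connected graph has full rank $e^{\Theta(n\log n)}$ [8]. The rank is only $e^{O(n)}$ for Hamiltonian cycles [9], trees [10] and forests [11, 12]. Exponential rank growth also characterizes spin models among reflection-positive graph parameters [13]. Recent work on the nondeterministic complexity of connectivity [14] constrains nonnegative factorizations, but gives no lower bound on the Schmidt rank. To our knowledge, no classification was known for solid figures, or even for all properties of the two Betti numbers of a graph.

In this work we give the classification for all properties of the Betti numbers. Two estimates decide the three-dimensional case. First, testing for exactly $j$ independent cycles costs only $O(\log(j+2))$ per boundary point. Second, a single departure from the Euler characteristic at $j$ tunnels already forces a cost of this order, whatever the other values of the predicate are.

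Section II introduces the problems and treats planar images. Sections III and IV deal with three and with higher dimensions. Section V gives the consequences for neural networks, and the last section discusses the scope of the results.

## II. Target states of topological classification problems

### A. Notion of Betti predicates

Fix $d\ge2$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$. An image $I$ colors each of the $N=L^d$ pixels of $\{1,\dots,L\}^d$ black or white. Its *figure* $X$ is the union of the closed unit cubes centered at the black pixels. A nonempty figure has reduced rational Betti numbers and an Euler characteristic,
$$\beta=(\beta_0,\dots,\beta_{d-1})\in\mathbb N^d,\qquad \chi=1+\sum_i(-1)^i\beta_i .$$
For $d=3$ it has $\beta_0+1$ components, $\beta_1$ tunnels and $\beta_2$ cavities. We write $|\beta|=\sum_i\beta_i$.

A *Betti predicate* is any function $f:\mathbb N^d\to\{0,1\}$, independent of $L$. Its target set $\mathcal T$ consists of the nonempty images with $f(\beta)=1$, and its target state is
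$$|\psi_{\mathcal T}\rangle=|\mathcal T|^{-1/2}\sum_{I\in\mathcal T}|I\rangle .$$
For a set of pixels $\mathcal A$, let $M_{\mathcal A}$ be the $0/1$ matrix of the target function, with rows $I_{\mathcal A}$ and columns $I_{\mathcal A^c}$. Let $\mathrm{Area}(\mathcal A)$ be the number of pixels of $\mathcal A$ with a nearest neighbor in $\mathbb Z^d\setminus\mathcal A$.

As in Ref. [4], the *area law* means that one constant $\zeta$ satisfies
$$S_\alpha(\mathcal A)\le\zeta\,\mathrm{Area}(\mathcal A)\qquad\text{for all }L,\ \mathcal A,\ \alpha>0 .$$
As $\alpha\to0$, $S_\alpha$ increases to $S_0=\log\operatorname{rank}M_{\mathcal A}$, so this is a bound on the Schmidt rank. We set $S_\alpha=0$ if $\mathcal T$ is empty. Our lower bounds use the half cube $\mathcal H=\{x_1\le L/2\}$, whose area is $\Theta(L^{d-1})$.

The vectors $\delta_i=e_i+e_{i+1}$, $0\le i\le d-2$, will be called *steps*. We say that $f$ *detects* $\delta_i$ at $\beta$ if $f(\beta+\delta_i)\ne f(\beta)$. Two vectors have the same $\chi$ exactly when they differ by an integer combination of steps, and then adding steps to both makes them equal. Hence $f$ is a function of $\chi$ if and only if it detects no step.

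For $d=3$, define the *threshold* $J(f)$ as the least $J$ such that $f$ is a function of $\chi$ on $\{\beta_1\ge J\}$. If there is none, $J(f)=\infty$. By the same argument, $J(f)>j$ exactly when $f$ detects a step at some $\beta$ with $\beta_1\ge j$.

**Example 1.** Let $d=3$. Having no tunnel ($\beta_1=0$) and having the homology of a ball ($\beta=0$) both have $J=1$. Having the homology of a single circle, $\beta=(0,1,0)$, has $J=2$. Having at most $j$ tunnels has $J=j+1$.

**Example 2.** Let $d=3$. Being connected, having no cavity, and having an even number of tunnels all have $J=\infty$.

### B. Cutting a figure

For partitions $P,Q$ of $[n]=\{1,\dots,n\}$, let $G(P,Q)$ be the bipartite multigraph with a vertex for each part of $P$ and each part of $Q$. Each $s\in[n]$ is an edge, joining the two parts $P_s,Q_s$ that contain it. The components correspond to the parts of the join $P\vee Q$, so the cycle rank is
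$$\kappa(P,Q)=n-|P|-|Q|+|P\vee Q| .\tag{1}$$

**Lemma 1.** Let $a=\mathrm{Area}(\mathcal A)\ge1$. The matrix $M_{\mathcal A}$ splits into $e^{O(a)}$ submatrices, called blocks, with the following properties. In a block, every row determines partitions $P,P'$ and every column determines partitions $Q,Q'$ of two fixed sets of size $O(a)$. For the nonempty images of the block:

(i) $\chi$, $\ \beta_0-\kappa(P,Q)$ and $\beta_{d-1}-\kappa(P',Q')$ depend only on the column;

(ii) if $d=3$, both $\kappa(P,Q)$ and $\kappa(P',Q')$ are at most $\beta_1$.

*Proof.* Let $U$ be the union of the closed cubes of $\mathcal A$, and let $V$ be the closure of $S^d\setminus U$. The interface $\Gamma=U\cap V$ has $O(a)$ cells. Fix the colors of the $O(a)$ pixels whose cubes meet $\Gamma$. Let $Y$ be either $X$ or the white set $W=S^d\setminus X$. Then $Y\cap\Gamma$ is fixed, $Y\cap U$ depends on the row, and $Y\cap V$ depends on the column.

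The $n_Y=O(a)$ components of $Y\cap\Gamma$ are partitioned once by connectivity in $Y\cap U$ and once by connectivity in $Y\cap V$. This defines $P,Q$ for $Y=X$ and $P',Q'$ for $Y=W$. Write $\kappa_Y$ for the cycle rank. In the Mayer–Vietoris sequence
$$H_1(Y)\to H_0(Y\cap\Gamma)\to H_0(Y\cap U)\oplus H_0(Y\cap V)\to H_0(Y)\to0,$$
the middle map is the incidence map of the bipartite graph, so its kernel has dimension $\kappa_Y$. With $b_i$ denoting unreduced Betti numbers, we get
$$\kappa_Y\le b_1(Y),\qquad b_0(Y)=\kappa_Y-n_Y+b_0(Y\cap U)+b_0(Y\cap V).$$
Alexander duality gives $b_0(W)=\beta_{d-1}+1$, and $b_1(W)=\beta_1$ when $d=3$. This proves (ii).

Finally, split the rows according to $b_0(X\cap U)$, $b_0(W\cap U)$ and $\chi(X\cap U)$. Each takes $O(|\mathcal A|)$ values, and $|\mathcal A|\le a^2$ by the Loomis–Whitney inequality. Since $\chi$ is additive, (i) follows. ∎

The empty image is a single entry and changes a rank by at most one, so we ignore it in upper bounds. If $f$ is a function of $\chi$, every block has rank at most one. If $f$ is a function of $(\beta_0,\beta_{d-1},\chi)$, a row of a block is determined by $(P,P')$. In these two cases, respectively,
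$$S_0(\mathcal A)\le Ca\qquad\text{and}\qquad S_0(\mathcal A)\le Ca\log(2a).\tag{2}$$

### C. Entanglement area law of planar images

**Theorem 1.** For $d=2$, every Betti predicate obeys the area law, with a universal coefficient.

*Proof.* We use the oriented-loop expansion of Baxter, Kelland and Wu [15]. The edges separating black from white form closed curves, which we resolve at corners so that diagonally adjacent black pixels stay joined. There are $\ell=1+\beta_0+\beta_1$ curves. Each turns through $\pm4$ right angles in total, so
$$(z^4+z^{-4})^{\ell}=\sum_{\text{orientations}}z^{\,\#\text{left turns}-\#\text{right turns}} .$$

Work in one block of Lemma 1, and fix the orientations of the $O(a)$ edges touching $\Gamma$. The remaining sum factorizes as $u(I_{\mathcal A};z)\,v(I_{\mathcal A^c};z)$. Here $u$ collects the turns at vertices in $U$ and is a Laurent polynomial of degree $O(|\mathcal A|)$. The coefficients of all these polynomials span a space of functions of $I_{\mathcal A}$ of dimension $e^{O(a)}$.

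This space contains every column of the matrix $q^{\ell}$, for every $q\in\mathbb C$. By Vandermonde interpolation it contains every column that is a function of $\ell$. In each column of the block $\chi$ is constant, and $(\chi,\ell)$ determines $\beta$. Hence the block has rank $e^{O(a)}$. ∎

## III. Entanglement features of three-dimensional images

**Theorem 2.** Let $d=3$ and $J=J(f)$. The predicate $f$ obeys the area law if and only if $J<\infty$. More precisely,
$$S_0(\mathcal A)\le C\log(J+2)\,\mathrm{Area}(\mathcal A)\quad\text{for all }L,\ \mathcal A,\tag{3}$$
$$\liminf_{L\to\infty}\frac{S_0(\mathcal H)}{L^2}\ge c\log(J+2)-C .\tag{4}$$

We prove the two bounds in the next two subsections.

### A. Entanglement area law

**Lemma 2.** The matrix $\mathbf 1[\kappa(P,Q)=j]$, indexed by the partitions of $[n]$, has rank at most $(6+72j^3)^n$.

*Proof.* An exponential bound for $j=0$ is known [11, 12]. We give a short derivation by the determinant method of Refs. [10, 11].

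Choose a tree on each part of $P$, and let $u_P$ be the exterior product of the vectors $e_s-e_t\in\mathbb R^n$ over all their edges. The trees of $P$ and $Q$ together form a multigraph on $[n]$ of cycle rank $\kappa(P,Q)$. For $T\subseteq[n]$, let $\Delta_T$ be the coefficient of $\bigwedge_{s\notin T}e_s$ in $u_P\wedge u_Q$.

As in the matrix-tree theorem, $\Delta_T=\pm1$ if $\kappa=0$ and $T$ has exactly one element in each part of $P\vee Q$. Otherwise $\Delta_T=0$. Put
$$w_s=\frac1{|P_s|}+\frac1{|Q_s|}-1 .$$
The sum of $w_s$ over a component of $G(P,Q)$ is its number of vertices minus its number of edges, which is $1$ for a tree. Therefore
$$\mathbf 1[\kappa=0]=\sum_T\Delta_T^2\prod_{s\in T}w_s .$$
As matrices in $(P,Q)$, $\Delta_T$ has rank at most $2^{n-|T|}$ and $w_s$ has rank at most $2$. Rank is submultiplicative under entrywise products, so the total is at most $\sum_T4^{n-|T|}2^{|T|}=6^n$.

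Now let $j\ge1$. The binary cycle space of $G(P,Q)$ is $Z_P\cap Z_Q\subseteq\mathbb F_2^n$, where $Z_P$ consists of the sets meeting every part of $P$ evenly. For a subspace $Z$ of dimension $j$, fix a set $E_Z$ of $j$ coordinates onto which $Z$ projects isomorphically. Then
$$\mathbf 1[Z_P\cap Z_Q=Z]=\mathbf 1[Z\subseteq Z_P]\;\mathbf 1[Z\subseteq Z_Q]\;\mathbf 1[G(P,Q)-E_Z\text{ is a forest}].$$
Indeed, modulo $Z$ every vector has exactly one representative avoiding $E_Z$. By the case $j=0$, this matrix has rank at most $6^n$.

It remains to count the subspaces $Z$ that occur. In a graph of cycle rank $j$, repeatedly delete leaves and isolated vertices. Then suppress the vertices of degree two, keeping one on each component that is a cycle. At most $2j$ vertices remain, joined by at most $3j$ chains of edges.

Label each surviving edge by the number of its chain and the two ends of that chain, and label the deleted edges by $0$. The labels determine $Z$, so there are at most $(1+12j^3)^n$ possibilities. Summing over $Z$ proves the lemma. ∎

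*Proof of Eq. (3).* Write $f=g(\chi)+h(\beta)$, where $h$ vanishes for $\beta_1\ge J$. By Lemma 1, each block has the form
$$\tilde g(y)+\sum_{j,j'<J}h_{jj'}(y)\,\mathbf 1[\kappa(P,Q)=j]\,\mathbf 1[\kappa(P',Q')=j'],$$
where $y$ is the column. Part (i) makes the coefficients functions of $y$, and part (ii) truncates the sum. By Lemma 2, the block has rank at most $(J+2)^{O(a)}$. Summing over the blocks gives Eq. (3). ∎

Intuitively, the Betti numbers of a three-dimensional figure are governed by $\chi$ and two graphs, one black and one white. The number of tunnels bounds the number of independent cycles in both, and with few cycles the cut need not carry the full pattern of connections.

### B. Violation of the area law

For the converse we know only two values of $f$, and we need a rank bound valid for every choice of the others.

**Lemma 3.** Let $\phi:\{1,2,\dots\}\to\{0,1\}$ satisfy $\phi(1)\ne\phi(2)$, and let $k\ge256$ be a multiple of $4$. There are partitions $P,Q$ of $[k]$ such that, for every $m\ge1$, the matrix
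$$\phi\big(|P\vee a_1b_1\cdots a_mb_mQ|\big),\tag{5}$$
with rows $(a_1,\dots,a_m)$ and columns $(b_1,\dots,b_m)$ in $\mathfrak S_k^m$, has rank at least $(k/256)^{km/4}$.

*Proof.* Put $R=k/4$. We first bound the rank of the matrix $\phi(|P\vee Q|)$ over all partitions of $[k]$.

Define a linear functional on polynomials without constant term by $\lambda(\theta^t)=\phi(t)$. Set $g(r)=\lambda\big((\theta)_r\big)$, where $(\theta)_r=\theta(\theta-1)\cdots(\theta-r+1)$. Since $\theta^t$ is the sum of $(\theta)_{|\Pi|}$ over the partitions $\Pi$ of a $t$-set,
$$\phi(|P\vee Q|)=\sum_{\Pi}\mathbf 1[P\le\Pi]\;g(|\Pi|)\;\mathbf 1[Q\le\Pi].$$
This is the Lindström–Wilf factorization [16]. Its outer factors are unitriangular, so the rank is the number of $\Pi$ with $g(|\Pi|)\ne0$.

Suppose that $g(r)=0$ for all $R\le r\le2R$. Then $\lambda$ kills all multiples of $(\theta)_R$ of degree at most $2R$. This is a linear recurrence for $\phi$, whose solutions are
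$$\phi(t)=\sum_{b=1}^{R-1}\gamma_b\,b^{\,t}\qquad(1\le t\le2R)$$
with real $\gamma_b$. One value $v\in\{0,1\}$ is taken at least $R$ times in this range. A nonzero real exponential sum with at most $R-1$ positive bases has at most $R-2$ real zeros. Hence $\sum_b\gamma_bb^t-v$ vanishes identically, contradicting $\phi(1)\ne\phi(2)$.

So $g(r)\ne0$ for some $r\in[R,2R]$. The number of partitions with $r$ parts, and therefore the rank, is at least $r^{k-r}\ge R^{2R}$.

Next we extract one large representation. There are at most $2^k$ orbits of $\mathfrak S_k$ on partitions. For some $P,Q$, the function $F(\pi)=\phi(|P\vee\pi Q|)$ therefore has a matrix $F(\sigma^{-1}\tau)$ of rank at least $R^{2R}/4^k$. This rank is at most $\sum(\dim\rho)^2$, summed over the at most $2^k$ irreducible representations occurring in $F$. Thus $F$ has a Fourier component $\operatorname{tr}(T\rho(\pi))$ with $T\ne0$ and
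$$D=\dim\rho\ge\big(R^{2R}/8^k\big)^{1/2}=(k/256)^{k/4}.$$

Finally, we use Fourier analysis of an interleaved product, as in Ref. [17]. Projecting (5) onto the $\rho$-component in the variable $a_1$ is a linear operation on rows. It yields
$$\operatorname{tr}\big(T\rho(a_1)\rho(b_1)\cdots\rho(a_m)\rho(b_m)\big).$$
This is a bilinear form in $\bigotimes_i\rho(a_i)$ and $\bigotimes_i\rho(b_i)$. By irreducibility, these tensors span $(\mathbb C^{D\times D})^{\otimes m}$. The form contracts $2m-1$ pairs of indices with the identity and one pair with $T$. Its rank is $D^{2m-1}\operatorname{rank}T\ge D^m$. ∎

To turn this matrix into images we work with cubical complexes $K$, that is, finite unions of closed cells of the integer lattice. The *drawing* of $K$ is the image whose black pixels are the lattice points of $2K$. Its figure is the closed $\tfrac12$-neighborhood of $2K$ in the maximum norm. Both this set and its interior deformation retract onto $2K$. We need two further operations.

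*Padding* adds a given $\gamma\in\mathbb N^d$ to the Betti vector. Attach a path to $K$ and hang on it $\gamma_i$ boundaries of $(i+1)$-cubes for each $i\ge1$. Place $\gamma_0$ isolated vertices beside it. This fits in a column of bounded width and length $O(1+|\gamma|)$.

The *negative* of a padded drawing is obtained by prolonging the free end of the path to the boundary of the box, which the drawing otherwise avoids, and exchanging the colors. Its white set in $S^d$ is homotopy equivalent to $K$. By Alexander duality, its Betti vector is that of $K$ reversed. A lower bound obtained from drawings for
$$f^*(\beta_0,\dots,\beta_{d-1})=f(\beta_{d-1},\dots,\beta_0)$$
therefore holds for $f$ as well.

**Lemma 4.** Let $d\ge3$, and suppose that $f$ or $f^*$ detects $\delta_0$ at $\beta$. If $k$ is a multiple of $4$ with $256\le k\le\beta_1$, and $L\ge C(k^2+|\beta|)$, then
$$S_0(\mathcal H)\ge cL^{d-1}\log(k/256).$$

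*Proof.* By taking negatives, it suffices to treat $f$. Apply Lemma 3 to $\phi(t)=f(\beta+(t-1)\delta_0)$. Relabeling $P$ and $Q$ separately only permutes the rows and columns of (5), so we may assume that their parts are intervals.

Divide the middle hyperplane, away from its boundary, into $2m\ge cL^{d-1}/k$ windows of size $O(k)\times O(1)\times\dots\times O(1)$. Order them so that consecutive windows are adjacent. Through each window pass $k$ parallel strands perpendicular to the hyperplane.

Inside $\mathcal H$, join the strands of windows $2i-1$ and $2i$ according to $a_i$. Outside $\mathcal H$, join those of windows $2i$ and $2i+1$ according to $b_i$, for $i<m$. A transposition of adjacent strands fits in a box of bounded size because $d\ge3$. Each connection thus fits over its two windows within depth $O(k^2)$, and different connections are disjoint.

We now have a cable of $k$ strands with both ends outside $\mathcal H$. At the first end, join the strands in each part of $P$ by a bar. At the last end, apply $b_m$ and do the same with $Q$. Contracting the bars gives a subdivision of $G(P,\pi Q)$, with $\pi=a_1b_1\cdots a_mb_m$. By Eq. (1), its Betti vector is
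$$(t-1)\delta_0+s\,e_1,\qquad t=|P\vee\pi Q|,\quad s=k+1-|P|-|Q| .$$

The integer $s$ does not depend on $\pi$, and $|s|\le k\le\beta_1$. Pad the complex by $\beta-se_1\in\mathbb N^d$ at one end of the cable. The value of $f$ on the drawing is then exactly $\phi(t)$. The part of the image in $\mathcal H$ depends only on the $a_i$, and the rest only on the $b_i$. So (5) is a submatrix of $M_{\mathcal H}$, and Lemma 3 gives the bound. ∎

*Proof of Eq. (4).* If $j<J$, then $f$ detects $\delta_0$ or $\delta_1$ at a vector with $\beta_1\ge j$. For $d=3$, reversal exchanges the two steps and preserves $\beta_1$. For $j\ge256$, Lemma 4 therefore applies with $k=4\lfloor j/4\rfloor$ and all large $L$. Take $j=J-1$, or let $j\to\infty$ if $J=\infty$. Smaller $J$ is covered by the constant $C$. This completes the proof of Theorem 2. ∎

The violation also shows at positive Rényi index. The nonzero eigenvalues $\lambda_i$ of $MM^{\mathsf T}$, for an integer matrix $M$, have a positive integer as their product. By the arithmetic–geometric mean inequality,
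$$\sum_i\lambda_i^\alpha\ge\operatorname{rank}M .\tag{6}$$

**Example 3 (Connectedness).** Let $d\ge3$ and $f=\mathbf 1[\beta_0=0]$. Equation (2) and Lemma 4, with $\beta=ke_1$ and $k$ of order $\sqrt L$, give $S_0(\mathcal H)=\Theta(L^{d-1}\log L)$. Moreover, for $0<\alpha<1$,
$$\liminf_{L\to\infty}S_\alpha(\mathcal H)/L^{d-1}\ge c\log(1/\alpha)-C .$$

To see this, put the unpadded cable in a slab of thickness $O(k^2)$ bounded by two black walls. Join the walls to each other, and to one bar, by fixed paths. Let $N_1,N_2$ count the fillings of the two outer regions whose union with the adjacent wall is connected. Then $M_{\mathcal H}$ contains the tensor product of (5) with the $N_1\times N_2$ all-ones matrix.

Every connected image meeting the slab has such outer fillings, and any other connected image can be translated along the first axis to meet the slab. Hence $|\mathcal T|\le e^{Ck^2L^{d-1}}N_1N_2$. Singular values do not increase on passing to a submatrix, so Eq. (6) gives
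$$(1-\alpha)S_\alpha(\mathcal H)\ge\big[c\log(k/256)-C\alpha k^2\big]L^{d-1}.$$
Now take $k$ of order $\alpha^{-1/2}$.

## IV. Entanglement features in four and more dimensions

For $d\ge4$ there are *inner* steps $\delta_1,\dots,\delta_{d-3}$, which change neither the number of components nor the number of cavities. We call $\delta_0$ and $\delta_{d-2}$ the *outer* steps.

**Theorem 3.** Let $d\ge4$. Every Betti predicate falls into exactly one of three classes.

(a) It is a function of $\chi$. Then it obeys the area law.

(b) It detects an outer step but no inner step. Then $S_0(\mathcal H)=\Theta(L^{d-1}\log L)$.

(c) It detects an inner step. Then $S_\alpha(\mathcal H)\ge cL^d$ for all large $L$ and all $0\le\alpha\le\alpha_0$, where $\alpha_0>0$ depends only on $d$.

*Proof.* Part (a) follows from Eq. (2).

In case (b), $f$ is a function of $(\beta_0,\beta_{d-1},\chi)$, because vectors agreeing in these quantities differ by an integer combination of inner steps. Equation (2) gives the upper bound. For the lower bound, $f$ or $f^*$ detects $\delta_0$ at some $\beta$. Both are invariant under $\delta_1$, so the same holds at $\beta+k\delta_1$ for every $k$. Apply Lemma 4 with $k$ of order $\sqrt L$.

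For (c), we build a tube whose homology records a long word. A *movie* is a sequence of cubical complexes $Y_t$, called frames, such that of any two consecutive frames one contains the other. It defines the complex
$$\bigcup_t\big(Y_t\times\{t\}\big)\cup\big((Y_t\cap Y_{t+1})\times[t,t+1]\big)$$
in one more dimension. If all the inclusions are homotopy equivalences, the movie induces an isomorphism between the homologies of its first and last frames.

*Elementary movies.* In $\mathbb R^3$ take the disc
$$D_1=\big(([-2,0]\times[-1,1])\cup[0,1]^2\big)\times\{0\},$$
and let $D_2$ be its image under $(x,y,z)\mapsto(-x,z,y)$. Their boundary circles $\gamma_1,\gamma_2$ meet only at the origin. Thus $Y=\gamma_1\cup\gamma_2$ has first homology $\mathbb Z\gamma_1\oplus\mathbb Z\gamma_2$.

The four horizontal lattice edges at $(-1,0,0)$ are spokes that divide $D_1$ into four sectors. The intersection $\gamma_2\cap D_1$ is exactly one of these spokes. Add a sector adjacent to this spoke, and then collapse the sector through the old spoke, leaving the next one. Both inclusions are homotopy equivalences.

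After four repetitions the frame is $Y$ again. The class $\gamma_1$ is unchanged. The class $\gamma_2$ has changed by the sum of the four sector boundaries, which is $\pm\gamma_1$ according to the direction of rotation. Using $D_2$ in the same way, we obtain movies of eight steps that induce
$$E=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}1&0\\1&1\end{pmatrix}$$
and their inverses.

*Comparing two words.* Let $w,w'$ be words of length $\ell$ in $E,F$. Concatenate a movie inducing $wF$ with a movie inducing $(w'F)^{-1}$. At each end add the frame $Y\cup D_1$. This frame is homotopy equivalent to a circle, and its inclusion of $Y$ kills exactly $\mathbb Z\gamma_1$ in homology.

By Mayer–Vietoris, the groups $H_2$ and $H_1$ of the resulting connected complex are the kernel and cokernel of a $2\times2$ matrix. That matrix is singular exactly when
$$wF\gamma_1=w\binom11\qquad\text{and}\qquad w'F\gamma_1=w'\binom11$$
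are parallel. These are primitive vectors with positive entries, and the subtractive Euclidean algorithm recovers each word from its vector. The Betti vector is therefore $\delta_1$ if $w=w'$, and $0$ otherwise.

For the step $\delta_i$ with $1<i\le d-3$, suspend all frames $i-1$ times. If $B$ is a fixed cube containing the frames, one suspension replaces $Y_t$ by $(B\times\{0,1\})\cup(Y_t\times[0,1])$. This preserves inclusions and shifts reduced homology up by one degree. The frames then lie in $\mathbb R^{i+2}\subseteq\mathbb R^{d-1}$, and the Betti vector is $\delta_i\mathbf 1[w=w']$.

*Folding.* The tube has bounded cross-section. It can turn through a right angle at a constant frame $Y\subset\{x_1>0\}$, by means of the cubical elbow
$$\{x:\ x_1,x_d\ge0,\ (\max(x_1,x_d),x_2,\dots,x_{d-1})\in Y\}\cong Y\times[0,1].$$
Fold it along a snake that first fills a fixed fraction of $\mathcal H$ and then a fixed fraction of its complement. Insert the elementary movies along the straight stretches, with $w$ in the first half and $w'$ in the second. This accommodates $\ell\ge cL^d$.

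If $f$ detects $\delta_i$ at $\beta$, pad by $\beta$ at one end. The drawings give a $2^\ell\times2^\ell$ submatrix of $M_{\mathcal H}$ equal to $\mathbf 1[w=w']$ or its complement. Thus $S_0(\mathcal H)\ge cL^d$. Finally, Eq. (6) and $|\mathcal T|\le2^N$ give $S_\alpha\ge S_0-\alpha N\log2$ for $\alpha<1$, which proves (c). ∎

In particular, the condition $\beta_1=0$ obeys the area law in three dimensions and has a volume law at small $\alpha$ in four. The extra dimension lets a figure carry integer matrices with large entries through a tube of bounded width.

## V. The area law and the power of neural networks

By a local DBM we mean a network with two hidden layers of $0/1$ neurons and complex weights. It has boundedly many neurons per pixel and connections of bounded length, uniformly in $L$. Such states obey the area law [4]. Theorems 2 and 3 thus rule out an exact local DBM for all predicates violating their criteria.

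The converse fails for general states, by a counting argument of Ge and Eisert [18]. For Betti predicates it depends on the dimension.

**Theorem 4.**

(a) For $d\ge4$, a Betti predicate obeys the area law if and only if its target states are exactly local DBM states.

(b) For $d=2$ and $d=3$, there are Betti predicates that obey the area law but for which every exact Boltzmann machine needs at least $cN^2/\log N$ nonzero parameters, for all large $L$. In particular they have no local DBM.

*Proof.* (a) By Theorem 3, we need only represent a function of $\chi$.

As in Ref. [19], we pass through a circuit. Suppose that a NAND circuit has boundedly many gates per pixel and wires of bounded length. Make its wire values second-layer neurons. The relation $z=\mathrm{NAND}(x,y)$ holds exactly when $\ell=x+y+2z-u-2$ vanishes for an auxiliary bit $u$, which is then unique. For integers $|\ell|\le3$,
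$$(1+e^{i\pi\ell})(1+e^{i\pi\ell/2})=4\cdot\mathbf 1[\ell=0].$$
Each factor is the sum over one first-layer neuron. Constants, and the condition that the output is $1$, are imposed in the same way. The resulting local DBM is proportional to the function computed by the circuit.

We lay out the circuit with a hierarchical counter, an idea familiar from picture languages [20]. Up to a known additive constant, $\chi=\sum_x\xi_x$ with locally computable integers $0\le\xi_x\le B=O(1)$. So we must compute $g(\sum_x\xi_x)$ for an arbitrary Boolean $g$. Enlarge the side to $2^h<2L$, setting the new $\xi_x$ to zero. The extra sites can be folded back by reflections at the end. Let $q=2^d$.

For each $1\le s\le h$, order the dyadic cubes of side $2^s$ along a snake. A cube receives numbers at most $B$ from its $q$ children, where pixels supply $\xi_x$. It also receives a digit less than $q$ from its predecessor, or $0$ if it is first. It writes the total as $qu+r$ with $0\le r<q$, sends $u\le B$ to its parent, and sends $r$ to its successor. If $r_s$ is the last digit at level $s$, then
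$$\sum_x\xi_x=u_{\rm root}\,q^h+\sum_{s=1}^hr_s\,q^{s-1}.$$

Pass $r_s$ back along the snake of level $s$. Give each pixel the address $n<q^h$ whose base-$q$ digits describe its position in the dyadic tree, and let it store the $B+1$ bits $g(uq^h+n)$, $0\le u\le B$. Each cube of level $s$ forwards the bits received from its child number $r_s$. The root selects bit $u_{\rm root}$. One more snake excludes the empty image.

Place the gates of each cube at its center and use axis-parallel wires, made of chains of gates. Along a wire serving level $s$, the transverse coordinates have $2$-adic valuation $s-1$ or $s-2$, apart from the short wires at the lowest level. Each lattice line therefore serves boundedly many levels, and each level uses each edge boundedly often. The density of gates is bounded, as required.

(b) For $d=2$, choose all values of $f$ independently and uniformly at random. For $d=3$, do so on $\{\beta_1=0\}$ and set $f=0$ elsewhere. The area law holds by Theorems 1 and 2.

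Put isolated black pixels in a white half of the box and isolated white pixels inside a black half. This gives $M=\Theta(N^2)$ images with distinct Betti vectors, whose labels are independent random bits.

A Boltzmann machine with $p\le N^2$ parameters has one of $N^{O(p)}$ architectures. Its amplitudes on these images are $M$ polynomials of degree at most $p$ in the $p$ exponentiated parameters. Such a family of polynomials has at most $\binom{Mp+p}{p}=N^{O(p)}$ zero patterns [21].

For $p\le cN^2/\log N$ with $c$ small, the probability that any machine matches the labels is thus at most $2^{-M/2}$. By the Borel–Cantelli lemma, almost every $f$ has the stated property. ∎

## VI. Conclusion and discussion

We have determined which properties of the Betti numbers have area-law target states. All of them do in the plane, and only functions of the Euler characteristic do from dimension four on. Three dimensions lie in between: a predicate may be arbitrary on figures with fewer than $J$ tunnels, at a price of order $\log J$ in the area-law coefficient.

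The first issue to stress is the meaning of the area law. We have used the definition of Ref. [4], which requires one coefficient for all Rényi indices and is the condition that exact local representations must meet. Example 3 and Theorem 3(c) reach small positive indices. We do not classify the predicates that obey an area law for the von Neumann entropy alone, and our lower bounds do not exclude approximate classifiers.

The second issue is the range of problems. Properties that Betti numbers do not see, such as knotting, are not covered. Also, the predicates of Theorem 4(b) are obtained by counting. It remains open whether the particular three-dimensional problems of Example 1 have exact local DBM representations.
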